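# A SHORT PROOF OF MESH-INDEPENDENCE OF SEMISMOOTH NEWTON METHODS FOR LAVRENTIEV-REGULARIZED STATE CONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic control problem with Lavrentiev-regularized state constraints is considered in two or three dimensions. A short proof is given of the mesh-independence theorem of Hintermüller, Tröltzsch and Yousept for the semismooth Newton method. As in their work, the Lavrentiev parameter is fixed, the meshes are quasi-uniform, and the solution satisfies strict complementarity and a second-order sufficient condition. The implicit function theorem is applied once, with the linear finite element solution operator as a parameter. It follows that all Newton maps and secant operators near the solution are close to a single invertible operator. Their uniform invertibility is thus proved instead of assumed. Finally, strong subsequential convergence of global solutions for vanishing Lavrentiev parameter is shown, assuming feasibility of the limit problem but no Slater condition.

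**Key words.** implicit function theorem, Lavrentiev regularization, mesh independence, semismooth Newton method, state constraints, strict complementarity.

**AMS subject classifications.** 35J61, 49K20, 49M15, 65K10, 65N30.

## 1. Introduction.

Active set methods applied directly to state constrained control problems tend to need more iterations as the mesh is refined; see [14] for a recent study. Lavrentiev regularization [13] counters this by adding a small multiple of the control to the constrained state. For a semilinear state equation it leads to

$$
(P_\varepsilon)\qquad
\begin{cases}
\text{minimize } J(u,y):=\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2\\
\text{over } (u,y)\in L^2(\Omega)\times \big(H_0^1(\Omega)\cap \mathcal C(\bar\Omega)\big)\\
\text{subject to } Ay+d(\cdot,y)=u,\quad y_a\le \varepsilon u+y\le y_b\ \text{ a.e. in }\Omega.
\end{cases}
$$

Let $\varepsilon>0$ and $\beta:=\alpha/\varepsilon^2$. In the variable $v=\varepsilon u+y$ the problem reads

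$$
(P^v)\qquad \text{minimize } f(v):=\tfrac12\|y(v)-y_d\|_{L^2}^2+\tfrac\beta2\|v-y(v)\|_{L^2}^2\quad\text{subject to } y_a\le v\le y_b,
$$

where $y(v)$ solves $\varepsilon Ay+\varepsilon d(\cdot,y)+y=v$ with homogeneous Dirichlet data.

Hintermüller, Tröltzsch and Yousept [9] solve $(P^v)$ by a semismooth Newton method. Their main result, Theorem 4.1 combined with Propositions 4.1–4.3 of [9], concerns a strictly complementary solution satisfying a second-order sufficient condition. Provided the Newton maps have uniformly bounded inverses, it states that any prescribed linear rate is attained on a ball whose radius is the same for the continuous problem and all fine meshes. Results of this kind for smooth equations go back to [1].

The proof in [9] rests on three bodies of work:

- the mesh-uniform estimate of the semismoothness remainder due to Hintermüller and Ulbrich [10] (see also [18, Chapter 6]);
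- mesh-uniform Lipschitz estimates for the state, the adjoint state and their derivatives, also from [10];
- the error estimates of [2] for the nonlinear control problem.

We use none of these. The mesh enters the state and adjoint equations only through a *linear* solution operator, which converges in norm. With this operator as a parameter, one application of the implicit function theorem gives all the uniformity in the mesh size that is needed. Next, we write the residual exactly as a secant operator applied to the error. Under strict complementarity the secant operators and the Newton maps have the same limit, and the textbook argument for Newton's method applies. The bound on the inverses and the existence of discrete solutions follow from the same limit.

Several ingredients have precedents. Viewing a Galerkin scheme as a norm-small perturbation of a linear solution operator is the idea of Brezzi, Rappaz and Raviart [4]. The use of a smoothing operator inside the projection is basic to [8, 18], and strict complementarity serves in [10], as here, to make the nearly degenerate set small. For a fixed equation, Schiela [16] shortened the proof of semismoothness by reducing it to the continuity of a superposition operator. Continuity of the Newton map under a quantitative form of strict complementarity appears in Hinze and Vierling [11]; see [19, Remark 5.14]. Casas [5] derives bounded inverses in function space from second-order conditions and strict complementarity. Our contribution is to obtain the whole mesh-independence theorem from one joint limit in the mesh size and the control.

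Section 2 contains the assumptions and one linear finite element estimate. Section 3 recalls the optimality conditions and the algorithm. The main theorem is proved in section 4. Section 5, which is independent of section 4, gives a short proof of the other theorem of [9], on the limit $\varepsilon\to0$.

## 2. Preliminaries.

The setting is that of [9]. Until section 5 the parameter $\varepsilon>0$ is fixed, and constants may depend on it.

### 2.1. Assumptions and notation.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded and convex with $\mathcal C^{1,1}$ boundary $\Gamma$. Let $y_d\in L^2(\Omega)$ and $\alpha>0$, and let $y_a<y_b$ be real numbers. The operator $A$ is induced by

$$
a(y,\phi)=\int_\Omega\sum_{i,j=1}^n a_{ij}D_jy\,D_i\phi\,dx,\qquad a_{ij}\in \mathcal C^{0,1}(\bar\Omega),\qquad \sum_{i,j}a_{ij}\xi_i\xi_j\ge m_0|\xi|^2,
$$

with $m_0>0$. The function $d(x,y)$ is measurable in $x$ and of class $\mathcal C^2$ in $y$, with $d_y\ge0$. For $y$ in bounded sets, and uniformly in $x$, the functions $d,d_y,d_{yy}$ are bounded and $d_{yy}$ is Lipschitz in $y$. Hence $y\mapsto d(\cdot,y)$ and $y\mapsto d_y(\cdot,y)$ are $\mathcal C^1$ maps of $L^\infty(\Omega)$ into itself.

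Both state equations of section 1 have a unique solution in $H_0^1(\Omega)\cap\mathcal C(\bar\Omega)$ for every right-hand side in $L^2(\Omega)$. This is standard monotone operator theory; see [17, Chapter 4].

We write $(\cdot,\cdot)$ for the $L^2$ inner product. The symbol $\|\cdot\|$ denotes both the $L^2$ norm and the operator norm on $L^2$. The form $b(y,\phi):=\varepsilon a(y,\phi)+(y,\phi)$ is coercive on $H_0^1(\Omega)$.

### 2.2. Discretization.

We use the meshes of [2], which [9] adopts. These are shape-regular, quasi-uniform triangulations, of mesh size $h\le1$, of convex polytopes $\bar\Omega_h\subset\bar\Omega$ whose boundary vertices lie on $\Gamma$. Each boundary simplex $T$ is enlarged to a curved cell $\hat T$ of diameter $O(h)$, so that the cells partition $\Omega$. For interior simplices $\hat T=T$.

The space $Y_h\subset H_0^1(\Omega)$ consists of the continuous piecewise linear functions vanishing outside $\Omega_h$. The space $U_h$ consists of the functions that are constant on each $\hat T$. On $\hat T$, the function $\Pi_hw\in U_h$ is the mean of $w$ over $T$, as in [9]. The mean over $\hat T$ may be used instead without any change below.

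The index $h=0$ stands for the continuous problem:

$$
Y_0=H_0^1(\Omega),\qquad U_0=L^2(\Omega),\qquad \Pi_0=\mathrm{id}.
$$

*All limits $h\to0$ allow the value $h=0$.* For $h\ge0$ and $\psi\in L^2(\Omega)$, define $R_h\psi,\,R_h^*\psi\in Y_h$ by

$$
b(R_h\psi,\phi)=(\psi,\phi)=b(\phi,R_h^*\psi)\qquad\forall\phi\in Y_h .
$$

We need three textbook facts of the linear theory. First, $R_0$ and $R_0^*$ are bounded from $L^2$ to $H^2$ [7, Theorem 9.15 and Lemma 9.17]. Since $H^2\hookrightarrow \mathcal C^{0,1/2}(\bar\Omega)$, they are compact from $L^2$ to $L^\infty$. The other two are the interpolation and inverse estimates

$$
\|w-I_hw\|_{H^1}\le ch\|w\|_{H^2},\qquad \|\phi\|_{L^\infty}\le ch^{-n/6}\|\phi\|_{L^6}\tag{2.1}
$$

for $w\in H^2\cap H_0^1$ and $\phi\in Y_h$, where $I_hw\in Y_h$ is the nodal interpolant. See [6, section 3.2], and [15, section 5.2] for the strip $\Omega\setminus\Omega_h$, which has width $O(h^2)$.

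The following well-known consequence is our only approximation result.

**LEMMA 2.1.** *As $h\to0$, both $R_h$ and $\Pi_hR_h$ converge to $R_0$ in the norm of $\mathcal L(L^2,L^\infty)$. Likewise, $R_h^*$ and $\Pi_hR_h^*$ converge to $R_0^*$.*

*Proof.* Let $h>0$, $\|\psi\|\le1$ and $w=R_0\psi$. By Céa's lemma, (2.1) and $H^1\hookrightarrow L^6$,

$$
\|R_h\psi-I_hw\|_{L^\infty}\le ch^{-1/2}\|R_h\psi-I_hw\|_{H^1}\le ch^{1/2}.
$$

As $w$ is bounded in $\mathcal C^{0,1/2}(\bar\Omega)$ and vanishes on $\Gamma$, both $I_hw$ and $\Pi_hw$ are uniformly within $ch^{1/2}$ of $w$. Since $\Pi_h$ does not increase the $L^\infty$ norm, the first claim follows. The proof for $R_h^*$ is the same. ∎

## 3. Optimality conditions and the Newton iteration.

We treat the continuous and the discrete problems together.

### 3.1. First- and second-order conditions.

For $h\ge0$ and $v\in L^2(\Omega)$, the state $y=y_h(v)$ and the adjoint state $p=p_h(v)$ are the solutions in $Y_h\cap L^\infty(\Omega)$ of

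$$
\begin{aligned}
b(y,\phi)+\varepsilon(d(\cdot,y),\phi)&=(v,\phi),\\
b(\phi,p)+\varepsilon(d_y(\cdot,y)p,\phi)&=(y-y_d+\beta(y-v),\phi)
\end{aligned}
\qquad\forall\phi\in Y_h.\tag{3.1}
$$

They are unique because $d_y\ge0$. With $P$ the pointwise projection onto $[y_a,y_b]$, set

$$
F_h(v):=\Pi_h\big(y_h(v)-\beta^{-1}p_h(v)\big),\qquad \Psi_h(v):=v-P(F_h(v)).
$$

Thus $F_h=-C_h$ in the notation of [9]. The usual adjoint calculus gives

$$
f'(v)=\beta\,(v-F_0(v)),\tag{3.2}
$$

so every local solution $v^*$ of $(P^v)$ satisfies $\Psi_0(v^*)=0$. For $h>0$, the equation $\Psi_h(v)=0$ is the discrete optimality system [9, (3.6)]. Its solutions automatically lie in $U_h$.

Fix a local solution $v^*$ and put $g:=F_0(v^*)$, so that $v^*=P(g)$.

**DEFINITION 3.1** (cf. [9]). *The control $v^*$ is strictly complementary if*

$$
\operatorname{meas}\{x\in\Omega: g(x)\in\{y_a,y_b\}\}=0.\tag{SC}
$$

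*It satisfies the second-order sufficient condition if there are $\kappa,\tau>0$ such that*

$$
f''(v^*)w^2\ge\kappa\|w\|^2\tag{SSC}
$$

*for all $w\in L^\infty(\Omega)$ with $w\ge0$ where $v^*=y_a$, $w\le0$ where $v^*=y_b$, and $w=0$ where $|f'(v^*)|\ge\tau$.*

### 3.2. The algorithm.

Let $\chi$ be the indicator function of $(y_a,y_b)$. Any other values in $[0,1]$ at the two endpoints would do equally well. The Newton map is

$$
V_h(v):=\mathrm{id}-\chi(F_h(v))\,F_h'(v).
$$

The differentiability of $F_h$ near $v^*$ is part of Proposition 4.1.

**ALGORITHM 3.1** (continuous version for $h=0$, discrete version for $h>0$).

*(i) Take $v_h^0\in U_h$ and $k=0$.*

*(ii) Solve $V_h(v_h^k)(v_h^{k+1}-v_h^k)=-\Psi_h(v_h^k)$ for $v_h^{k+1}\in U_h$.*

*(iii) Stop if $\Psi_h(v_h^{k+1})=0$. Otherwise increase $k$ by one and go to (ii).*

These are Algorithms 3.1 and 3.2 of [9]. We have made two conventions explicit: the adjoint equation carries the transposed form, and $\chi$ is evaluated after applying $\Pi_h$, so that $V_h(v)$ maps $U_h$ into itself.

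We regard $V_h(v)$ as an operator on all of $L^2(\Omega)$. This does not alter the iteration, because $\Psi_h(v)-v$ and the range of $V_h(v)-\mathrm{id}$ lie in $U_h$. Hence any solution in $L^2(\Omega)$ of the equation in (ii) belongs to $U_h$.

## 4. Mesh-independence principle.

Let $B_r$ be the closed ball in $L^2(\Omega)$ with center $v^*$ and radius $r$.

**THEOREM 4.1.** *Under the assumptions of section 2, let $v^*$ be a local solution of $(P^v)$ satisfying (SC) and (SSC).*

*(a) There are $r,h_1,M>0$ such that, for $0\le h\le h_1$, the map $\Psi_h$ has exactly one zero $v_h^*$ in $B_r$, and $\|V_h(v)^{-1}\|\le M$ for all $v\in B_r$. Moreover, $v_h^*\to v_0^*=v^*$ as $h\to0$.*

*(b) For every $\theta\in(0,1)$ there are $\bar\delta,\bar h>0$ with the following property. If $0\le h\le\bar h$ and $\|v_h^0-v_h^*\|\le\bar\delta$, then Algorithm 3.1 is well defined and*

$$
\|v_h^{k+1}-v_h^*\|\le\theta\,\|v_h^k-v_h^*\|\qquad\text{for all }k.\tag{4.1}
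$$

By (a), any family of discrete solutions converging to $v^*$, such as the one considered in [9], coincides with $(v_h^*)$ for small $h$. The cases $h=0$ and $h>0$ of (4.1) are therefore the assertions (4.2) and (4.3) of [9, Theorem 4.1].

The proof uses three propositions. The first deals with the differential equations.

**PROPOSITION 4.1.** *There is a ball around $v^*$ on which $F_h$ is a $\mathcal C^1$ map into $L^\infty(\Omega)$ for all small $h\ge0$. As $(h,v)\to(0,v^*)$,*

$$
F_h(v)\to g\ \text{ in }L^\infty,\qquad F_h'(v)\to F_0'(v^*)\ \text{ in }\mathcal L(L^2,L^\infty).
$$

*The operator $F_0'(v^*)$ is compact.*

*Proof.* Let $X=L^\infty(\Omega)^2$, $H=L^2(\Omega)^2$ and $K_h=\operatorname{diag}(R_h,R_h^*)\in\mathcal L(H,X)$. For $z=(y,p)\in X$, system (3.1) is equivalent to $z=K_hN(v,z)$, where

$$
N(v,z):=\big(v-\varepsilon d(\cdot,y),\ \ y-y_d+\beta(y-v)-\varepsilon d_y(\cdot,y)p\big)\in H .
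$$

Consider the $\mathcal C^1$ map

$$
\mathcal L(H,X)\times L^2(\Omega)\times X\to X,\qquad (K,v,z)\mapsto z-KN(v,z).
$$

It vanishes at $(K_0,v^*,z^*)$, where $z^*=(y_0(v^*),p_0(v^*))$. Its $z$-derivative there is block triangular, with diagonal entries

$$
\xi\mapsto\xi+R_0(q\xi),\qquad \xi\mapsto\xi+R_0^*(q\xi),\qquad q:=\varepsilon d_y(\cdot,y_0(v^*))\ge0 .
$$

Both are compact perturbations of the identity on $L^\infty$. Both are injective, since an element $\xi$ of either kernel lies in $H_0^1$ and satisfies $b(\xi,\xi)+(q\xi,\xi)=0$. So the derivative is invertible.

The implicit function theorem now yields a $\mathcal C^1$ solution $z=Z(K,v)$ near $(K_0,v^*)$. By Lemma 2.1 we have $K_h\to K_0$. By uniqueness in (3.1), $Z(K_h,v)=(y_h(v),p_h(v))$ for $(h,v)$ near $(0,v^*)$. Consequently,

$$
F_h(v)=\Lambda_hQ(K_h,v),\qquad F_h'(v)=\Lambda_hD_vQ(K_h,v),
$$

where

$$
Q(K,v):=N(v,Z(K,v)),\qquad \Lambda_h(\psi_1,\psi_2):=\Pi_hR_h\psi_1-\beta^{-1}\Pi_hR_h^*\psi_2 .
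$$

The map $Q$ is $\mathcal C^1$ and does not depend on $h$. By Lemma 2.1, $\Lambda_h$ converges in $\mathcal L(H,L^\infty)$ to the compact operator $\Lambda_0$. All claims follow. ∎

The second proposition deals with the projection. Put

$$
V_*:=V_0(v^*)=\mathrm{id}-\chi(g)F_0'(v^*).
$$

**PROPOSITION 4.2.** *Assume (SC). For $(h,v,w)$ near $(0,v^*,v^*)$ there are operators $W_h(v,w)\in\mathcal L(L^2)$ such that*

$$
\Psi_h(v)-\Psi_h(w)=W_h(v,w)(v-w),\qquad W_h(v,v)=V_h(v),\tag{4.2}
$$

*and $\|W_h(v,w)-V_*\|\to0$ as $(h,v,w)\to(0,v^*,v^*)$.*

*Proof.* Define $W_h(v,w):=\mathrm{id}-mD$ with

$$
m:=\int_0^1\chi\big(tF_h(v)+(1-t)F_h(w)\big)\,dt,\qquad D:=\int_0^1F_h'(tv+(1-t)w)\,dt,\tag{4.3}
$$

the first integral being taken pointwise in $x$. Since $P$ is a primitive of $\chi$,

$$
P(F_h(v))-P(F_h(w))=m\,\big(F_h(v)-F_h(w)\big)=mD(v-w).
$$

This gives the first identity in (4.2). The second is immediate from (4.3).

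By Proposition 4.1, $D\to F_0'(v^*)$ in $\mathcal L(L^2,L^\infty)$, and

$$
\eta:=\max\{\|F_h(v)-g\|_{L^\infty},\|F_h(w)-g\|_{L^\infty}\}\to0 .
$$

We have $m=\chi(g)$ outside the set $\{\operatorname{dist}(g,\{y_a,y_b\})\le\eta\}$, whose measure tends to zero by (SC). As $0\le m\le1$, it follows that $m\to\chi(g)$ in $L^2$. Finally, multiplication is a bounded bilinear map $L^2\times\mathcal L(L^2,L^\infty)\to\mathcal L(L^2)$. Hence $mD\to\chi(g)F_0'(v^*)$ in operator norm. ∎

**PROPOSITION 4.3.** *Assume (SC) and (SSC). Then $V_*$ is invertible on $L^2(\Omega)$.*

*Proof.* Since $F_0'(v^*)$ is compact, it suffices to show injectivity. Let $V_*w=0$. Then $w=\chi(g)F_0'(v^*)w$ is bounded and vanishes a.e. outside $\mathcal I:=\{y_a<g<y_b\}$. On $\mathcal I$ we have $v^*=g\in(y_a,y_b)$, and so $f'(v^*)=0$ there by (3.2). Thus $w$ is admissible in (SSC), and (3.2) gives

$$
\kappa\|w\|^2\le\beta\,(w-F_0'(v^*)w,\,w)=\beta\,(V_*w,w)=0.\qquad ∎
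$$

*Proof of Theorem 4.1.* (a) By Propositions 4.2 and 4.3 we can choose $r,h_1>0$ such that

$$
\|\mathrm{id}-V_*^{-1}W_h(v,w)\|\le\tfrac12\qquad\text{for }h\le h_1,\ \ v,w\in B_r .
$$

Taking $w=v$, the Neumann series gives $\|V_h(v)^{-1}\|\le M:=2\|V_*^{-1}\|$.

By (4.2), the map $v\mapsto v-V_*^{-1}\Psi_h(v)$ is Lipschitz on $B_r$ with constant $\frac12$. It moves the center by $\gamma_h:=\|V_*^{-1}\Psi_h(v^*)\|$, which tends to zero by Proposition 4.1. Decrease $h_1$ so that $\gamma_h\le r/2$ for $h\le h_1$. The map then sends $B_r$ into itself. It has a unique fixed point $v_h^*$ there, and $\|v_h^*-v^*\|\le2\gamma_h$.

(b) Let $v^+$ be the Newton iterate computed from $v\in B_r$. By (4.2) with $w=v_h^*$,

$$
v^+-v_h^*=\big[\mathrm{id}-W_h(v,v)^{-1}W_h(v,v_h^*)\big](v-v_h^*).
$$

As $(h,v)\to(0,v^*)$, the bracket converges in norm to $\mathrm{id}-V_*^{-1}V_*=0$. Choose $\bar\delta\le r/2$ and $\bar h\le h_1$ such that its norm is at most $\theta$ for $h\le\bar h$ and $v\in B_{2\bar\delta}$. Decrease $\bar h$ so that also $v_h^*\in B_{\bar\delta}$ for $h\le \bar h$. Then $\|v-v_h^*\|\le\bar\delta$ implies $\|v^+-v_h^*\|\le\theta\|v-v_h^*\|$, and (4.1) follows by induction. ∎

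Since $\theta$ is arbitrary, the iteration in function space converges locally q-superlinearly. The next two remarks relate Theorem 4.1 to the other hypotheses used in [9]. They are not needed for its proof.

**Remark 4.1.** Condition (SSC) served only to make $V_*$ injective. It may be replaced by the invertibility hypothesis of [9, Theorem 4.1]. That hypothesis gives $\|s\|\le\kappa_V\|V_h(v_h)s\|$ for $s\in U_h$ along a family $v_h\to v^*$. If $V_*w=0$, put $s_h:=w-V_h(v_h)w\in U_h$. Proposition 4.2 gives $s_h\to w$ and $V_h(v_h)s_h\to0$, so $w=0$.

**Remark 4.2.** The multiplier $m$ also proves the abstract form of the theorem, which [9] quotes from [10]. There the $F_h$ are arbitrary differentiable maps, and $\Psi_h$ has zeros $v_h^*$. One assumes (SC) and uniformly bounded inverses of $V_h(v)$ near $v_h^*$ for small $h\ge0$. Write $e=v-v_h^*$ and $\Delta=F_h(v)-F_h(v_h^*)$. The remaining hypotheses (A1)–(A3) of [9] give, for some $\sigma>2$ and small $\|e\|$,

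$$
F_h(v_h^*)\to g\ \text{ in }L^\sigma,\qquad \|\Delta\|_{L^\sigma}\le L\|e\|,\qquad \|\Delta-F_h'(v)e\|\le\rho(\|e\|),
$$

with $L$ and $\rho(t)=o(t)$ independent of $h$. Let $\chi_v=\chi(F_h(v))$, and take $m$ from (4.3) with $w=v_h^*$. Then

$$
V_h(v)(v^+-v_h^*)=(m-\chi_v)\Delta+\chi_v\big(\Delta-F_h'(v)e\big).
$$

The right-hand side has norm at most $L\|m-\chi_v\|_{L^s}\|e\|+\rho(\|e\|)$, where $1/s+1/\sigma=1/2$. As $(h,\|e\|)\to(0,0)$, both $F_h(v)$ and $F_h(v_h^*)$ tend to $g$ in measure. By (SC), the bounded functions $m$ and $\chi_v$ then tend to $\chi(g)$ in measure, hence in $L^s$. This yields (4.1).

## 5. The limit $\varepsilon\to0$.

Let $(P_0)$ be the problem $(P_\varepsilon)$ with $\varepsilon=0$. Convergence of the regularized solutions is proved in [9, Theorem 5.1] under a linearized Slater condition, which is used to construct feasible comparison controls. Monotonicity provides such controls directly. If $Ay_i+d(\cdot,y_i)=u_i$ for $i=1,2$, then

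$$
m_0\|\nabla(y_1-y_2)\|^2\le(u_1-u_2,\,y_1-y_2).\tag{5.1}
$$

The control $u^\varepsilon$ below is the Yosida approximation of $A+d$ evaluated at $y$, and its bound is classical [3, Chapter II]. The corresponding substitution for linear equations is familiar from the theory of Lavrentiev regularization; see, e.g., [12].

**LEMMA 5.1.** *Let $(u,y)$ be feasible for $(P_0)$ and let $\varepsilon>0$. Then $(P_\varepsilon)$ has a feasible pair $(u^\varepsilon,y^\varepsilon)$ with $\|u^\varepsilon\|\le\|u\|$ and $\|y^\varepsilon-y\|\le\varepsilon\|u\|$.*

*Proof.* Let $y^\varepsilon$ solve $\varepsilon Ay^\varepsilon+\varepsilon d(\cdot,y^\varepsilon)+y^\varepsilon=y$, and put $u^\varepsilon:=(y-y^\varepsilon)/\varepsilon$. Then $Ay^\varepsilon+d(\cdot,y^\varepsilon)=u^\varepsilon$ and $\varepsilon u^\varepsilon+y^\varepsilon=y\in[y_a,y_b]$, so the pair is feasible. By (5.1), $0\le\varepsilon(u-u^\varepsilon,u^\varepsilon)$. This gives $\|u^\varepsilon\|\le\|u\|$, and the second bound follows. ∎

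**THEOREM 5.1.** *Under the assumptions of section 2.1, suppose that $(P_0)$ has a feasible pair. Let $\varepsilon_j\downarrow0$, and let $(u_j,y_j)$ be global solutions of $(P_{\varepsilon_j})$. Then $(u_j)$ is bounded in $L^2(\Omega)$, and each weakly convergent subsequence converges strongly to a globally optimal control of $(P_0)$.*

*Proof.* By Lemma 5.1 and optimality,

$$
\limsup_{j\to\infty}J(u_j,y_j)\le J(u,y)\qquad\text{for every }(u,y)\text{ feasible for }(P_0).\tag{5.2}
$$

In particular, $(u_j)$ is bounded. Pass to a subsequence with $u_j\rightharpoonup\bar u$, and let $\bar y$ be the state of $\bar u$.

Apply (5.1) to $(u_j,y_j)$ and $(\bar u,\bar y)$. It shows that $(y_j)$ is bounded in $H_0^1$, hence precompact in $L^2$. The right-hand side of (5.1) therefore tends to zero, and $y_j\to\bar y$. Thus $\varepsilon_ju_j+y_j\to\bar y$ in $L^2$, so $(\bar u,\bar y)$ is feasible for $(P_0)$.

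Weak lower semicontinuity and (5.2) show that $(\bar u,\bar y)$ is optimal. Taking $(u,y)=(\bar u,\bar y)$ in (5.2) gives $\limsup\|u_j\|\le\|\bar u\|$. Together with weak convergence, this implies $u_j\to\bar u$ in $L^2(\Omega)$. ∎

## REFERENCES

[1] E. L. Allgower, K. Böhmer, F. A. Potra, and W. C. Rheinboldt. A mesh-independence principle for operator equations and their discretizations. *SIAM J. Numer. Anal.*, 23:160–169, 1986.

[2] N. Arada, E. Casas, and F. Tröltzsch. Error estimates for the numerical approximation of a semilinear elliptic control problem. *Comput. Optim. Appl.*, 23:201–229, 2002.

[3] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, Amsterdam, 1973.

[4] F. Brezzi, J. Rappaz, and P.-A. Raviart. Finite dimensional approximation of nonlinear problems. Part I: Branches of nonsingular solutions. *Numer. Math.*, 36:1–25, 1980.

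[5] E. Casas. Superlinear convergence of a semismooth Newton method for some optimization problems with applications to control theory. *SIAM J. Optim.*, 34, 2024.

[6] P. G. Ciarlet. *The Finite Element Method for Elliptic Problems*. North-Holland, Amsterdam, 1978.

[7] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, Berlin, 1983.

[8] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, 13:865–888, 2003.

[9] M. Hintermüller, F. Tröltzsch, and I. Yousept. Mesh-independence of semismooth Newton methods for Lavrentiev-regularized state constrained nonlinear optimal control problems. *Numer. Math.*, 108:571–603, 2008. Numbering refers to the authors' preprint.

[10] M. Hintermüller and M. Ulbrich. A mesh-independence result for semismooth Newton methods. *Math. Program.*, 101:151–184, 2004.

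[11] M. Hinze and M. Vierling. The semi-smooth Newton method for variationally discretized control constrained elliptic optimal control problems; implementation, convergence and globalization. *Optim. Methods Softw.*, 27:933–950, 2012.

[12] C. Meyer, U. Prüfert, and F. Tröltzsch. On two numerical methods for state-constrained elliptic control problems. *Optim. Methods Softw.*, 22:871–899, 2007.

[13] C. Meyer, A. Rösch, and F. Tröltzsch. Optimal control of PDEs with regularized pointwise state constraints. *Comput. Optim. Appl.*, 33:209–228, 2006.

[14] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[15] P.-A. Raviart and J.-M. Thomas. *Introduction à l'analyse numérique des équations aux dérivées partielles*. Masson, Paris, 1983.

[16] A. Schiela. A simplified approach to semismooth Newton methods in function space. *SIAM J. Optim.*, 19:1417–1432, 2008.

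[17] F. Tröltzsch. *Optimal Control of Partial Differential Equations*. AMS, Providence, RI, 2010.

[18] M. Ulbrich. *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*. SIAM, Philadelphia, PA, 2011.

[19] D. Wachsmuth. A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612, 2025.
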